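\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\nw}{{\bullet}\,}
\newcommand{\ol}{{\circ}\,}
\newcommand{\mt}{{*}\,}

\begin{document}
\title{Inglenook Shunting Puzzles with Wagons of Different Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an inglenook puzzle, wagons standing in a fan of sidings must be rearranged using a headshunt, and every track has limited length. For $w$ wagons of equal length, Blackburn gave a simple test for when every rearrangement is possible, and showed that $O(w^2)$ moves then suffice. We allow wagons of different lengths, and show that deciding whether one given position can be shunted into another is PSPACE-complete on a fixed track plan. This holds for the classic three sidings when lengths are written in binary. For some larger fixed number of sidings it holds even when all lengths are integers of size $O(w)$ and there are boundedly many different wagon lengths. With two sidings and widely differing wagon lengths, a shortest solution can be exponentially long. On the other hand, for a fixed number of sidings and a fixed $\epsilon>0$, lengthening every track by a factor $1+\epsilon$ allows every solvable puzzle to be solved in $O(w^2)$ moves, which can be found in polynomial time.
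\end{abstract}

\section{Introduction}

This paper is about what happens to an inglenook puzzle when its wagons are not all the same length. We begin with an account of the results that needs little mathematical background. We then discuss earlier work, and explain how the proofs are arranged.

\subsection{A non-technical summary}

An inglenook layout consists of some dead-end \emph{sidings}, all reached from one \emph{headshunt}. An engine in the headshunt makes a move by collecting wagons from a siding or leaving wagons there. No track may be overfilled. The classic layout has three sidings.

Blackburn~\cite{Blackburn} analysed the puzzle for $w$ wagons of equal length. Apart from a few degenerate cases, a single inequality decides whether the wagons can always be put in any desired order. When they can, $2w^2+12w-10$ moves are enough.

Real wagons come in many lengths. One might expect this to add a packing problem to the puzzle and nothing more, since the engine only ever has a few sidings to choose from. In fact the puzzle changes completely. Suppose we are given the lengths of the wagons and tracks, a starting position and a finishing position.
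\begin{itemize}
\item[(a)] Deciding whether the puzzle can be solved is PSPACE-complete, even with three sidings. In other words, it is as hard as predicting the result of any computation that uses a moderate amount of memory, however long it runs. This construction specifies lengths to many digits.
\item[(b)] For a certain larger, but fixed, number of sidings, the problem is PSPACE-complete even when all lengths are small whole numbers. Apart from a fixed number of long wagons, all the wagons can be taken from one finite catalogue.
\item[(c)] With only two sidings, there are solvable puzzles whose shortest solutions are exponentially long. The wagons here differ greatly in length.
\item[(d)] All this depends on the tracks being tight. If a puzzle can be solved, and we make each track one per cent longer, then it can be solved in at most $Cw^2$ moves. The (large) constant $C$ depends on the number of sidings, but not on any of the lengths.
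\end{itemize}

Where does the difficulty come from? Take a headshunt of length $30$ and sidings of lengths $37$, $38$ and $15$. Take one wagon of length $30$, and some short wagons whose lengths add up to $30$. The long wagon can cross from the first siding to the second only when the short wagons are split into sets of lengths exactly $7$, $8$ and $15$. Wherever it stands it shuts in one of these sets, and only the other two can be changed before it crosses again. So the layout has a memory, and this leads to (a).

For (b), long wagons plug all the sidings but one, which holds a train. Whenever a plug changes sidings, the train has to pass through the headshunt in single file and take its place. The train behaves like the tape of a computer. For (c) we imitate the Chinese rings puzzle: two wagons near the buffer stop can be exchanged only when certain longer wagons have been exchanged first.

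\subsection{Related literature}

The closest work is Blackburn's~\cite{Blackburn}. We use his model, and his plan of passing to a simpler puzzle played with cards. A layout is a star-shaped network of stacks, so the subject goes back to Knuth~\cite{Knuth} and Tarjan~\cite{Tarjan}. For objects of equal size in bounded stacks, Szegedy and Yu~\cite{SzegedyYu} give efficient rearrangement algorithms, and Geft~\cite{Geft} shows that minimising the number of moves is NP-hard when the number of stacks is part of the input. For equal pebbles on a graph, Kornhauser, Miller and Spirakis~\cite{KMS} show that solvability can be decided in polynomial time and that polynomially many moves suffice. Hanou, de Weerdt and Mulderij~\cite{Hanou} use pebble models to study the feasibility of parking trains in dead-end yards.

PSPACE-completeness is familiar for sliding pieces in the plane~\cite{HSS,HearnDemaine}. Those proofs spread many gadgets over a large board, which cannot be done with a fixed number of dead-end tracks. We know of no earlier PSPACE-hardness result for rearranging a bounded number of stacks subject only to their capacities.

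There is also work on rearranging items of different sizes when they are not stacked. Ito and Demaine~\cite{ItoDemaine} give hardness results and an approximation scheme for changing the contents of a knapsack one item at a time. Cardinal, Demaine, Eppstein, Hearn and Winslow~\cite{Cardinal} prove that it is PSPACE-hard to connect two subsets with the same sum by changes of at most three items; this is the nearest relative of (a). Kam, Kamali, Miller and Nishimura~\cite{Kam} show that moving items between an unbounded number of bins is strongly NP-hard, and that it is always possible when the items are small and there is enough slack.

Our reductions start from theorems of Wrochna~\cite{Wrochna} and of Bonsma and Cereceda~\cite{BonsmaCereceda}. Encoding constraints in the digits of numbers goes back to Karp~\cite{Karp}. The proof of (d) treats large and small items separately, as is standard in approximation schemes for packing~\cite{delaVegaLueker}.

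\subsection{Structure of the paper}

Section~\ref{sec:statements} contains the definitions and the two hardness results (Theorems~\ref{thm:strong} and~\ref{thm:three}). It also introduces a card puzzle, and derives Theorem~\ref{thm:strong} from a lemma about that puzzle. The lemma is proved in Section~\ref{sec:cards}, and Theorem~\ref{thm:three} in Section~\ref{sec:three}. The last two sections concern the number of moves. Section~\ref{sec:two} gives the exponential lower bound (Theorem~\ref{thm:two}), and Section~\ref{sec:slack} gives the quadratic upper bound for lengthened tracks (Theorem~\ref{thm:slack}).

\section{Problem statement and a card puzzle}
\label{sec:statements}

A layout has Sidings $1,\ldots,s$ of lengths $m_1,\ldots,m_s$, and a headshunt with space $m_0=h$ for wagons. These are the $s+1$ \emph{tracks}. There is a set $W$ of $w$ distinguishable wagons, and wagon $x$ has length $\ell(x)>0$. For $A\subseteq W$, we write $\ell(A)$ for the total length of $A$. Lengths are rational, and may be scaled to be integers.

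\begin{definition}
A \emph{position} is a partition of $W$ into ordered sets $W_0,\ldots,W_s$, possibly empty, with $\ell(W_i)\leq m_i$ for all $i$. The \emph{room} in Track~$i$ is $m_i-\ell(W_i)$.
\end{definition}

We picture each track as a stack. Its \emph{top} is the end nearest the points, and its \emph{bottom} is at the buffer stop or the engine.

\begin{definition}
A \emph{step} passes from one position to another by \emph{lifting} the top wagon of a siding to the top of the headshunt, or by \emph{dropping} the top wagon of the headshunt on top of a siding. A \emph{move} is a sequence of lifts from one siding, or a sequence of drops into one siding. Two positions are \emph{connected} if there is a path of steps between them.
\end{definition}

When all wagons have length $1$, these are the moves of~\cite{Blackburn}. Every step can be reversed. The problem \textsc{Inglenook} asks, given the lengths and two positions, whether the positions are connected. It lies in PSPACE by Savitch's theorem, since a path can be guessed one step at a time.

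\begin{theorem}
\label{thm:strong}
There are an integer $s$ and a finite set $\Lambda$ of positive integers such that \textsc{Inglenook} is PSPACE-complete under all the following restrictions: there are $s$ sidings; all but $s-1$ of the wagons have lengths in $\Lambda$; the lengths of all wagons and tracks are integers of size $O(w)$.
\end{theorem}

\begin{theorem}
\label{thm:three}
\textsc{Inglenook} is PSPACE-complete for three sidings, when lengths are written in binary. For any fixed $\delta>0$, this remains true when all wagons but one have lengths within a factor $1+\delta$ of each other.
\end{theorem}

One manoeuvre will be used repeatedly.

\begin{lemma}
\label{lem:swap}
Suppose the headshunt has room for the top two wagons of a siding together, and another siding has room for one of them. Then these two wagons can be exchanged, leaving everything else as it was.
\end{lemma}

\begin{proof}
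If the upper wagon fits in the other siding, take it there, lift the lower wagon, fetch the upper wagon and drop both. If the lower wagon fits, use the reverse of this manoeuvre.
\end{proof}

To prove Theorem~\ref{thm:strong} we use the \emph{Cards in a Queue} puzzle. It has $s$ slots and $N$ distinguishable cards, and each card has a \emph{type} in $\{0,1,\ldots,L-1\}$.

\begin{definition}
A \emph{state} has one empty slot, one card in each other slot, and the remaining cards in a queue. Suppose Slot~$i$ is empty. A \emph{forward move} chooses $j\neq i$, sends the card in Slot~$j$ to the back of the queue, and puts the front card of the queue in Slot~$i$. The \emph{signature} of the move records $i$, $j$, and the type of the card in each of the other $s-2$ slots.
\end{definition}

\begin{definition}
Let $R$ be a set of signatures. The \emph{Cards in a Queue graph} has the states as vertices, and an undirected edge for each forward move whose signature lies in $R$.
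\end{definition}

\begin{lemma}
\label{lem:cards}
There are fixed $s\geq5$, $L\geq2$ and $R$ for which it is PSPACE-hard to decide whether two states are connected in the Cards in a Queue graph. This holds even when there are at least $s$ cards of each type and neither state is an isolated vertex.
\end{lemma}

We postpone the proof to Section~\ref{sec:cards}, and first show how to play the card puzzle with wagons.

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Take an instance from Lemma~\ref{lem:cards} with $N$ cards. Set $n=N-s+2$, so $n\geq7$, and set $K=s(s+1)L$.

\emph{The construction.} There are three kinds of wagon: vans, plugs and trucks. Each card of type $y$ gives a \emph{van} of length $D+y$. There are $s-1$ \emph{plugs} $P,Q_1,\ldots,Q_{s-2}$. The lengths of the plugs and tracks are
\begin{align*}
\ell(P)&=M-3K,& \ell(Q_b)&=M-D-2K-bL,\\
h&=\ell(P)+D+L-1,& m_a&=M+asL\quad(1\leq a\leq s),
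\end{align*}
where $D$ and $M$ are chosen below. If Siding~$a$ holds just $P$, its room is $g_a=3K+asL$. If it holds just $Q_b$ and a van of type $y$, its room is
\[
g_\lambda=2K+asL+bL-y,\qquad\text{where }\lambda=(a,b,y).
\]
The \emph{gaps} $g_a$ and $g_\lambda$ are distinct integers strictly between $2K+1$ and $4K$.

An \emph{arrangement} is a bijection from the $s$ symbols $P,Q_1,\ldots,Q_{s-2},\text{`train'}$ to the sidings. Regarded as a permutation, it is even or odd. A \emph{list} is a sequence $\rho=(\lambda_1,\ldots,\lambda_{s-2})$ with $\lambda_b=(a_b,b,y_b)$ and with the $a_b$ distinct. Exactly one even arrangement sends each $Q_b$ to $a_b$. Say it sends $P$ to $i$ and the train to $j$. Then $i$, $j$ and the types $y_b$ in the slots $a_b$ form a signature, and we call $\rho$ \emph{legal} if this signature lies in $R$. Every signature comes from some list, since exchanging $Q_1$ and $Q_2$ changes parity.

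The \emph{trucks} are either shims or spacers. For each $\lambda=(a,b,y)$ with $b\geq2$ there is a \emph{shim} of length $d_\lambda$, where the $d_\lambda$ are distinct negative powers of $2$. The \emph{spacers} have the following lengths:
\begin{itemize}
\item $g_a$, for each siding $a$;
\item $g_\lambda-d_\lambda$, for each $\lambda=(a,b,y)$ with $b\geq2$;
\item $g_{\lambda_1}-\sum_{\lambda\notin\rho}d_\lambda$, for each legal list $\rho=(\lambda_1,\ldots,\lambda_{s-2})$.
\end{itemize}

We claim that a list $\rho$ is legal if and only if its gaps $g_{\lambda_1},\ldots,g_{\lambda_{s-2}}$ can be filled exactly by disjoint sets of trucks. The shims have total length less than $1$, and each spacer is longer than $2K$. So a set that fills a gap contains exactly one spacer, whose length rounds up to the gap, and this spacer determines the shims in the set. For $b\geq2$, filling $g_{\lambda_b}$ uses just the shim for $\lambda_b$. Filling $g_{\lambda_1}$ uses the spacer of a legal list $\rho'$ beginning with $\lambda_1$, and the shims for all $\lambda\notin\rho'$. These sets are disjoint exactly when $\rho'=\rho$, as claimed.

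Let $\Delta$ be the total length of the trucks. There are at least $3s$ spacers, so $\Delta>4K(s+1)$. Set $D=\lceil2\Delta\rceil$. Choose $M$ so that the total length of the sidings equals the total length of the wagons. Explicitly, if $Y$ is the sum of the types of all the cards, then
\[
M=nD+Y+\Delta-(\tfrac52s-1)K-\tfrac12(s-1)(s-2)L.
\]
So $nD<M=O(N)$. The layout has the following properties.
\begin{enumerate}
\item[(i)] No track can hold two plugs. No track can hold a plug and two vans, and no siding can hold $P$ and a van.
\item[(ii)] The headshunt can hold any $Q_b$ with any van and all the trucks. It can hold $P$ with any van, or $P$ with all the trucks. It is exactly filled by $P$ and a van of type $L-1$.
\item[(iii)] Any $n$ vans fit in any siding, leaving room between $8K$ and $\Delta$. In particular, no siding can hold $n+1$ vans.
\end{enumerate}
For (i) and (ii), note that every plug is longer than $M-2D$, every track is shorter than $M+D$, and $h-\ell(Q_b)=2D-K+(b+1)L-1$ lies strictly between $D+L+\Delta$ and $2D$. For (iii), put the plugs in the other sidings, with one of the remaining $s-2$ vans under each $Q_b$. The rooms in the sidings add up to $\Delta$, and the $s-1$ gaps each lie between $0$ and $4K$.

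\emph{Positions and states.} Call a position \emph{resting} if, when trucks are ignored, the headshunt is empty, $P$ is alone in a siding, each $Q_b$ stands on top of a single van, and the remaining siding holds a \emph{train} of $n$ vans. A resting position has an arrangement, and it represents a state as follows. Slot~$a$ holds the lowest van in Siding~$a$, so the empty slot is the siding containing $P$. The other $n-1$ vans of the train form the queue. The front of the queue is at the top if the arrangement is even, and at the bottom if it is odd.

Suppose a plug is in Siding~$i$ and the train is in Siding~$j$. To \emph{transfer} the plug we lift it, take vans one at a time from Siding~$j$ to Siding~$i$, and drop the plug in Siding~$j$. We take $n$ vans if the plug is $P$, and $n-1$ otherwise. This reverses the order of the vans taken, and changes the parity of the arrangement. So a transfer of $Q_b$ does not change the state. A transfer of $P$ from an even arrangement performs a forward move, whose signature comes from the list describing the other plugs. A transfer of $P$ from an odd arrangement is the reverse of such a transfer.

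\emph{Every path of steps gives a path of states.} Start from a resting position and ignore the trucks. Follow a path from the first lift until the headshunt is next empty.

Suppose the first wagon lifted is a van, which must come from the train. By (i), a plug can be lifted only when this van is alone in the headshunt. Nothing can then be lifted on top of the plug. The plug must return to its own siding, because each other siding holds a plug or $n-1$ vans. So vans move only while all plugs are in place, and by (i) they move only between the headshunt and the train's siding. We end where we began.

Suppose the first wagon lifted is a plug, from Siding~$i$, and the train is in Siding~$j$. By (i), no other plug moves, and vans pass one at a time between Sidings~$i$ and $j$ only. So their order along the line formed by these two sidings is preserved. The plug is eventually dropped in one of these sidings, and then (i) and (iii) force the number of vans in each. Either we end where we began, or the net effect is a transfer.

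Now take the trucks into account, and suppose $P$ is transferred. Every van of the train passes through the headshunt on top of $P$. One of them has type $L-1$, since only $s-2$ vans lie outside the train. By (ii), no truck lies beneath $P$ in the headshunt. So just before $P$ was lifted the headshunt was completely empty, and all the sidings were exactly full. The list describing the other plugs is therefore legal. Hence the state only ever changes along an edge of the Cards in a Queue graph.

\emph{Every path of states gives a path of steps.} Call a resting position \emph{full} if the headshunt contains no trucks. We claim that in a full position any truck can be exchanged with a neighbouring wagon in its siding.

First suppose the pair lies in the train's siding. Lift $Q_1$ and any trucks above it. Unload the train's siding down to the pair, keeping trucks in the headshunt and sending vans to the siding of $Q_1$. If the lowest van has to be unloaded, keep it in the headshunt instead. This is possible by (ii) and (iii), and the siding of $Q_1$ keeps room at least $4K$, which is enough for any truck. Apply Lemma~\ref{lem:swap} and undo the unloading.

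Next suppose the pair lies in a plug's siding. Use the first case to bring the trucks in the train's siding to the top, and lift them. Unload the plug's siding into the headshunt down to the pair. By (ii) and (iii), Lemma~\ref{lem:swap} applies, using the room in the train's siding. Then restore everything else. This proves the claim.

It follows that any two full positions representing the same state are connected. Indeed, we may bring all trucks to the tops of their sidings and lift them. By (ii) the plugs $Q_b$ can still be transferred, and such transfers reach every arrangement with $P$ in the same siding. The state and the arrangement determine where all vans and plugs stand. We then drop each truck in the required siding, and use the claim to put it in the required place.

Finally, consider a forward move with signature in $R$, which fills Slot~$i$ and empties Slot~$j$. Choose a list for its signature, and represent the state before the move using the corresponding even arrangement. Fill the gaps of the list with trucks. Put the spacers of lengths $g_i$ and $g_j$ at the bottoms of Sidings~$i$ and $j$, and put all remaining trucks on top of the train. They fit exactly, by the choice of $M$. Now lift $P$, take everything except the bottom spacer from Siding~$j$ to Siding~$i$, one wagon at a time, and drop $P$ in Siding~$j$. The wagons taken have total length $m_j-g_j=\ell(P)$, so this is possible. Thus the two ends of any edge are represented by connected full positions.

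The two given states are not isolated, so we can construct full positions representing them. These positions are connected if and only if the states are. The trucks and the number $D$ do not depend on the instance. Dividing all lengths by the length of the shortest shim makes them integers, and the theorem follows.
\end{proof}

\section{The Cards in a Queue graph}
\label{sec:cards}

In this section we prove Lemma~\ref{lem:cards}. We use the following theorem of Wrochna~\cite[Theorem~3]{Wrochna}. There are a finite alphabet $\Sigma$ and a relation $E\subseteq\Sigma^2$ with this property. Call a word \emph{valid} if each pair of consecutive symbols lies in $E$. Then it is PSPACE-complete to decide whether one valid word can be turned into another of the same length by changing one symbol at a time, keeping the word valid.

\begin{proof}[Proof of Lemma~\ref{lem:cards}]
Set $r=2|\Sigma|$, $s=8r+4$ and $L=8rs$. We number the slots modulo $s$.

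We first replace words by bits. Consider circular strings $x=(x_b)_{b\in\mathbb{Z}_B}$ of bits, where $rs$ divides $B$ and $8B\geq sL$. Divide a string into \emph{cells} of $|\Sigma|$ consecutive bits, and read each cell as a subset of $\Sigma$. Encode a word as a run of one-element cells, followed by at least one empty cell. Call the bit for $\sigma$ in a cell \emph{flippable} if the cell contains a symbol other than $\sigma$, and $(\sigma',\sigma),(\sigma,\sigma'')\in E$ for all $\sigma'$ in the previous cell and all $\sigma''$ in the next. Whether bit $b$ is flippable depends only on $b\bmod r$ and on $x_{b\pm1},\ldots,x_{b\pm r}$.

A change of symbol is imitated by two flips: add the new symbol and remove the old. Conversely, flips never change which cells are empty, and they preserve the property that every choice of one symbol from each non-empty cell is a valid word. We can follow a sequence of flips by keeping a chosen symbol in each cell and choosing again when it is removed. So it is PSPACE-hard to decide whether two strings are connected by flips of flippable bits.

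Take $N=8B$ cards, numbered by $\mathbb{Z}_N$, and give card $c$ the type $c\bmod L$. There are at least $s$ cards of each type. A string $x$ determines a circle of cards as follows. Begin with card $c$ in place $c$. For each $b$ with $x_b=1$, exchange the cards in places $8b+1$ and $8b+3$, and also those in places $8b+s+1$ and $8b+s+3$. All these pairs are disjoint, as $s\equiv4\pmod8$.

For $t\in\mathbb{Z}_N$, define a state $C_t(x)$. Slot~$t$ is empty, Slot~$t+k$ holds the card in place $t+k$ for $1\leq k<s$, and the queue holds the cards in places $t+s,\ldots,t+N$, from front to back. The forward move that empties Slot~$t+1$ leads to $C_{t+1}(x)$, and we call it \emph{standard}.

Suppose $t=8b$ and bit $b$ is flippable. The \emph{detour} from $C_t(x)$ consists of the four forward moves that empty Slots $t+3$, $t+2$, $t+1$ and $t+4$ in turn. The cards from these four places join the queue in that order. Slots $t,t+1,t+2,t+3$ receive the cards from places $t+s$, $t+s+3$, $t+s+2$, $t+s+1$ respectively. So the detour ends at $C_{t+4}(x')$, where $x'$ is $x$ with bit $b$ flipped.

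Call the standard moves and the moves of detours \emph{proper}, and call the states they visit proper too. The state $C_t(x)$, the standard move from it, and the moves and interior states of a detour from it are all said to have \emph{time} $t$. Let $R$ be the set of signatures of all proper moves, for all $B$ and $x$. This set does not depend on the instance.

We claim that every edge at a proper state is a proper move. The lemma follows from this, for then $C_0(x)$ and $C_0(x')$ are connected exactly when $x$ and $x'$ are connected by flips.

In a proper state, the type of the card in a slot is within $2$ of a unique element of $\mathbb{Z}_L$ that is congruent to the slot number modulo $s$. Call this element the \emph{index} of the card. The indices in a proper state of time $t$ lie in $[t+1,t+s+3]$ and include all of $[t+5,t+s-1]$. The same is true of the indices recorded by the signature of a proper move of time $t$.

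Suppose an edge at a proper state of time $t$ has the signature of a proper move of time $t'$. Comparing indices shows that $t'-t\in[-4,4]$ modulo $L$. Write the slots $v=t-5,\ldots,t+9$ in a row; they are distinct, as $s\geq20$. Mark a slot $\circ$ if its index is $v$, mark it $\bullet$ if its index is $v+s$, and mark it $*$ if it is empty. In a signature, mark the slot being filled $i$ and the slot being emptied $j$. Up to a shift, the proper moves give the following patterns, each continued by $\bullet$ to the left and $\circ$ to the right.
\[
\begin{array}{l|c|c|c}
&\text{Before}&\text{Signature}&\text{After}\\\hline
\text{Standard}&\nw\mt\ol\ol&\nw i\,j\,\ol&\nw\nw\mt\ol\\
\text{Detour, move 1}&\nw\mt\ol\ol\ol\ol&\nw i\,\ol\ol j\,\ol&\nw\nw\ol\ol\mt\ol\\
\text{Detour, move 2}&\nw\ol\ol\mt\ol&\nw\ol j\,i\,\ol&\nw\ol\mt\nw\ol\\
\text{Detour, move 3}&\nw\ol\mt\nw\ol&\nw j\,i\,\nw\ol&\nw\mt\nw\nw\ol\\
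\text{Detour, move 4}&\nw\mt\nw\nw\ol\ol&\nw i\,\nw\nw j\,\ol&\nw\nw\nw\nw\mt\ol
\end{array}
\]
If our edge leaves the state forwards, the pattern of the state is obtained from the signature by replacing $i$ by $*$ and $j$ by $\circ$ or $\bullet$. In each of the five rows, the choice $\bullet$ gives a pattern that belongs to no proper state. If the edge arrives at the state, we replace $j$ by $*$ and $i$ by $\circ$ or $\bullet$, and in each row the choice $\circ$ is impossible for the same reason. So the state and the edge are related as in a row of the table.

In particular, an interior state of a detour has only the two edges of that detour. At $C_t(x)$ there are the two standard edges, and possibly an edge shaped like move~1 or move~4. For such an edge, $t'$ is congruent modulo $L$ to $t$ or to $t-4$ respectively. So this number has the form $8b$, with $b\equiv t'/8\pmod r$. The signature records the types of the cards in places $8b+5,\ldots,8b+s-1$. These include places $8(b+k)+1$ and $8(b-k)+s+1$ for $1\leq k\leq r$, which reveal $x_{b+k}$ and $x_{b-k}$. These bits agree with those around the flippable bit that put the signature in $R$. So bit $b$ is flippable and the edge is proper, as claimed.
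\end{proof}

\section{Three sidings}
\label{sec:three}

Bonsma and Cereceda~\cite{BonsmaCereceda} proved that the following problem is PSPACE-complete. Given a bipartite graph and two proper $4$-colourings, can one be turned into the other by recolouring one vertex at a time, keeping the colouring proper? The answer is unchanged if we may recolour one whole side of the graph at once, since each side is an independent set.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let the graph have sides $V_1,V_2$ and edge set $E\neq\emptyset$, and use the colours $0,1,2,3$. Take a \emph{short} wagon $(v,c)$ for each vertex $v$ and colour $c$, and a short wagon $(e,c)$ for each edge $e$ and colour $c$.

We give these wagons weights written in base $20$. There is one digit for each vertex, and there are two for each edge, its \emph{count} digit and its \emph{colour} digit. The weight of $(v,c)$ has $1$ in the digit of $v$, and $3-c$ in the colour digit of each edge at $v$. The weight of $(e,c)$ has $1$ in the count digit of $e$ and $c$ in its colour digit. Other digits are $0$. Each digit sums to at most $18$ over all wagons, so adding weights causes no carries. The length of a short wagon is $K$ plus its weight, where $K$ is an integer greater than $\max\{1,1/\delta\}$ times the total weight.

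For $i\in\{1,2\}$ and a colouring $\alpha$ of $V_i$, define
\[
A_i(\alpha)=\{(v,\alpha(v)):v\in V_i\}\cup\{(e,\alpha(v)):v\in V_i,\ v\in e\in E\}.
\]
Its total weight has $1$ in the digits of $V_i$, $0$ in the other vertex digits, $1$ in each count digit and $3$ in each colour digit. So its length $a_i$ does not depend on $\alpha$. Conversely, a set of length $a_i$ has this total weight. It therefore contains one wagon for each vertex of $V_i$, one for each edge, and no others. The colour digits force each edge to have the colour of its end in $V_i$. So the sets of length $a_i$ are exactly the sets $A_i(\alpha)$. Moreover, a colouring $\alpha$ of the whole graph is proper exactly when $A_1(\alpha)$ and $A_2(\alpha)$ are disjoint.

Let $T$ be the total length of the short wagons. Add a wagon $X$ of length $T$, and set
\[
h=T,\qquad m_1=T+a_1,\qquad m_2=T+a_2,\qquad m_3=T-a_1-a_2.
\]
For a proper colouring $\alpha$, let $p_\alpha$ be the position with $X$ in the headshunt, $A_i(\alpha)$ in Siding~$i$ for $i=1,2$, and the remaining wagons in Siding~3, all in some fixed order. At least two wagons remain, so $m_3\geq2K$, and any one short wagon fits in Siding~3.

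Suppose that proper colourings $\alpha$ and $\beta$ agree on $V_1$. From $p_\alpha$, drop $X$ in Siding~1 and gather the wagons of the other sidings in Siding~2. Any two neighbours there can be exchanged by lifting the wagons above them and using Lemma~\ref{lem:swap}. So they can be put in any order and divided between Sidings~2 and~3 as in $p_\beta$. Lifting $X$ gives $p_\beta$. The same argument applies when the colourings agree on $V_2$.

Conversely, consider any path from $p_\alpha$ to $p_\beta$. The wagon $X$ never enters Siding~3, and nothing else can move while $X$ is in the headshunt. Call a position on the path a \emph{crossing} if it is the first or last, or if $X$ has just been lifted from one siding and is about to be dropped in the other. At a crossing, Sidings~1 and~2 both have room for $X$. So the three sidings hold lengths at most $a_1$, $a_2$ and $T-a_1-a_2$. These bounds add up to $T$, so all are attained, and the crossing defines a proper colouring. Between consecutive crossings, $X$ visits only one siding, say Siding~$i$, and the set of wagons beneath it there cannot change. So the two colourings agree on $V_i$. Hence $p_\alpha$ and $p_\beta$ are connected if and only if $\alpha$ can be recoloured to $\beta$.
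\end{proof}

\section{How long can a solution be?}
\label{sec:two}

With one siding, any solvable puzzle takes at most one move. A second siding is enough to force exponentially many.

\begin{theorem}
\label{thm:two}
Let $w\geq20$ be a multiple of $4$, and let $\varphi=(1+\sqrt5)/2$. There is a puzzle with two sidings and $w$ wagons that can be solved, but not in fewer than $\varphi^{w/4-3}$ moves. Its lengths are integers with $O(w)$ digits, and one siding is long enough to hold all the wagons.
\end{theorem}

We use lengths that are multiples of $0.01$. Set $n=w/2-1$, so $n$ is odd and $n\geq9$, and set $u=2^n$. For $0\leq j<n$, define
\[
F_j=\{j+2,j+5\}\cap\{0,\ldots,n-1\}\quad\text{and}\quad\mu_j=2^j+\sum_{k\in F_j}2^k.
\]
Then $1\leq\mu_j\leq5u/8$.

There are $n$ \emph{small} wagons $t_0,\ldots,t_{n-1}$, with $\ell(t_k)=2^k$. There are $n+2$ \emph{large} wagons $t_n,t_{n+1},Z_0,\ldots,Z_{n-1}$. Put $Y_{n-2}=t_{n+1}$, and $Y_j=t_n$ for all other $j<n$. The lengths of the large wagons are defined by
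\[
\ell(t_n)=\tfrac34u+0.1,\qquad\ell(t_{n+1})=\tfrac34u+0.01,\qquad\ell(Y_j)+\ell(Z_j)=\tfrac54u+\mu_j.
\]
They all lie strictly between $u/2$ and $9u/8$. The tracks have lengths
\[
h=\tfrac94u,\qquad m_1=\ell(W),\qquad m_2=\ell(W)+1-h.
\]
So $m_2$ is $5u/4$ less than the total length of the large wagons. Let $B_j$ consist of $t_j$, the wagons $t_k$ with $k\in F_j$, and all large wagons except $Y_j$ and $Z_j$.

\begin{lemma}
\label{lem:exact}
The sets of wagons of length exactly $m_2$ are $B_0,\ldots,B_{n-1}$.
\end{lemma}

\begin{proof}
Each $B_j$ has length $m_2$. Conversely, the complement of a set $B$ of length $m_2$ has the integer length $h-1$, and so contains between one and four large wagons. Their fractional parts must cancel, so they form disjoint pairs $\{Y_j,Z_j\}$. Two pairs would be too long, so there is exactly one. The small wagons in $B$ then have total length $\mu_j$, and this determines them.
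\end{proof}

Call $I\subseteq\{0,\ldots,n\}$ \emph{sparse} if it has no two consecutive elements. For a sparse set $I$, let $p_I$ be the following position. All wagons are in Siding~1, in the order $t_0,\ldots,t_{n+1},Z_0,\ldots,Z_{n-1}$ from the bottom, except that $t_k$ and $t_{k+1}$ are exchanged for each $k\in I$.

\begin{lemma}
\label{lem:sparse}
All the positions $p_I$ are connected.
\end{lemma}

\begin{proof}
Siding~2 can hold all the $Z_i$ with more than $u/4+0.1$ to spare, and the headshunt can hold any two of them. So by Lemma~\ref{lem:swap} the $Z_i$ can be reordered freely at the top of Siding~1.

Put $F^*_{n-2}=\{n\}$, $F^*_n=\emptyset$, and $F^*_j=F_j$ otherwise. We claim that $p_I$ and $p_{I\cup\{j\}}$ are connected whenever $I$ is sparse and $I\cap[j-1,n]=F^*_j$. In this situation $t_j$ and $t_{j+1}$ are neighbours, with exactly $t_0,\ldots,t_{j-1}$ beneath them. We unload Siding~1 down to this pair, apply Lemma~\ref{lem:swap}, and undo the unloading.

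If $j=n$, we keep $Z_0$ in the headshunt and put the other $Z_i$ in Siding~2. Since $u/2<\ell(Z_0)<u/2+37$ and $u\geq512$, Lemma~\ref{lem:swap} applies.

If $j<n$, we first make $Z_j$ the lowest of the $Z_i$. We send the wagons of $B_j$ to Siding~2 as we meet them, and keep the others in the headshunt. The wagons outside $B_j$ have total length $h-1$. So when we reach the pair, the headshunt has room $2^j+\ell(t_{j+1})$ and Siding~2 has room $2^j$, as required. We must check that each wagon sent to Siding~2 can get through the headshunt. The $Z_i$ with $i\neq j$ find it empty. The wagon of $\{t_n,t_{n+1}\}\setminus\{Y_j\}$ comes directly after $Z_j$, and finds only $Z_j$ there. For $k\in F_j$, the wagon $t_k$ comes directly before $t_{k+1}$, which is longer and is to be kept in the headshunt, so there is room for $t_k$. This proves the claim.

We now show, by downward induction on $j$, that $p_I$ and $p_{I'}$ are connected whenever $I$ and $I'$ agree below $j$. This is trivial for $j=n+1$. For the inductive step we may assume that $j\in I'\setminus I$. Let $J=(I\cap[0,j-1])\cup F^*_j$. Both $J$ and $J\cup\{j\}$ are sparse. The inductive hypothesis connects $p_I$ to $p_J$, the claim connects $p_J$ to $p_{J\cup\{j\}}$, and the inductive hypothesis connects this to $p_{I'}$.
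\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The puzzle is to get from $p_\emptyset$ to $p_{\{0\}}$. It can be solved, by Lemma~\ref{lem:sparse}. All positions considered below are connected to $p_\emptyset$.

For $0\leq k<n$, let $U_k=W\setminus\{t_0,\ldots,t_{k-1}\}$. List the wagons of Siding~1 from bottom to top, and then those of the headshunt from top to bottom. Let $\beta_k$ be the first wagon of $U_k$ in this list. It exists, because
\begin{equation}
\label{eqn:slack}
\ell(U_k)=h+m_2-2^k>m_2.
\end{equation}
We say that $k$ is \emph{raised} if $\beta_k\neq t_k$. A \emph{$k$-event} is a step in which $t_k$ enters or leaves Siding~2, and that siding holds exactly $B_k$ while $t_k$ is in it. At a $k$-event, every element of $F_k$ is raised.

We claim that $\beta_k$ changes only at $k$-events. A step that changes $\beta_k$ takes a wagon $x\in U_k$ between the headshunt and Siding~2, while Siding~1 contains no wagon of $U_k$. When $x$ is in Siding~2, the headshunt has room at least $\ell(x)$. By~\eqref{eqn:slack}, the headshunt and Siding~2 together have room at most $2^k$. Every wagon of $U_k$ other than $t_k$ is longer than $2^k$. So $x=t_k$, and Siding~2 is exactly filled by wagons of $U_k$. By Lemma~\ref{lem:exact} it holds $B_k$, as claimed.

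Next we claim that $k$ and $k+1$ are never both raised. Nothing is raised in $p_\emptyset$. On a path from $p_\emptyset$, consider the first step after which some such pair is raised. Before this step $\beta_k\in\{t_k,t_{k+1}\}$, and afterwards it is not. So the step is a $k$-event, and $k+1$ was already raised. If $k\leq n-3$, then $k+2\in F_k$ was already raised too, a contradiction. If $k=n-2$, then $\beta_{n-1}$ is a large wagon outside $B_{n-2}$. It acquired this value at an $(n-1)$-event, so it also lies outside $B_{n-1}$. But $\{Y_{n-2},Z_{n-2}\}$ and $\{Y_{n-1},Z_{n-1}\}$ are disjoint, so this too is a contradiction.

Number the events on a path consecutively. For $j\leq n-3$, let $f(j)$ be the least possible difference between the numbers of a $j$-event and a $(j+2)$-event on the same path. Clearly $f(j)\geq1$.

Suppose that $j\leq n-7$. At a $j$-event, $j+5$ is raised, so $j+4$ and $j+6$ are not. At a $(j+2)$-event, $j+4$ is raised. So a $(j+4)$-event lies between the two. There $j+6$ is raised, so a $(j+6)$-event lies between it and the $j$-event. The four events occur in the order $j$, $j+6$, $j+4$, $j+2$, or its reverse. Hence
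\[
f(j)\geq f(j+2)+f(j+4).
\]
So $f(0)$ is at least the Fibonacci number with index $(n-1)/2=w/4-1$, which is at least $\varphi^{w/4-3}$.

Any solution raises $0$, so it contains a $0$-event. At that event $2$ is raised, so it also contains a $2$-event. It therefore contains more than $f(0)$ events. Siding~2 is exactly full at most once during a move, so each move contains at most one event, and the theorem follows.
\end{proof}

\section{What does a little more track buy?}
\label{sec:slack}

We end by showing that a quadratic bound holds for wagons of arbitrary lengths, provided the tracks are slightly longer than they need to be. The \emph{lengthened layout} has tracks of lengths $(1+\epsilon)m_0,\ldots,(1+\epsilon)m_s$.

\begin{theorem}
\label{thm:slack}
Fix $s$ and a rational $\epsilon$ with $0<\epsilon\leq1$. There is a constant $C=C(s,\epsilon)$ with the following property. If positions $p$ and $q$ of $w$ wagons are connected in a layout with $s$ sidings, then they are joined by at most $Cw^2$ steps in the lengthened layout. Moreover, given any $p$ and $q$, one can in polynomial time either find such a path or conclude that $p$ and $q$ are not connected in the original layout.
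\end{theorem}

\begin{proof}
Implied constants depend only on $s$ and $\epsilon$. Fix a path from $p$ to $q$. The wagons that it never moves lie at the bottoms of the tracks. Delete them, and shorten the tracks accordingly. It is enough to treat this smaller puzzle. So we may assume that every wagon has length at most $h$, and that the path is \emph{thorough}, meaning that each track is empty at some time.

Let $T=\ell(W)$, which we may assume is positive, and let $\gamma=\epsilon/(15(s+1))$. There are only $s+1$ tracks, so for some $\tau\in\{\gamma T,\gamma^2T,\ldots,\gamma^{s+2}T\}$ no track has length in $(\tau,\tau/\gamma]$. Call a track \emph{short} if its length is at most $\tau$, and \emph{long} otherwise. Lengthening adds more than $15(s+1)\tau$ to each long track. Since $s\tau<T$ and the longest track can be emptied, at least two tracks are long.

\emph{Exactly two long tracks.} Each of them can be emptied, so the other has length at least $T-(s-1)\tau$. After lengthening, each can hold all the wagons. One of them is a siding, say Siding~1. From $p$ and from $q$, gather all the wagons in Siding~1 using $O(w)$ steps. The resulting positions $p'$ and $q'$ are connected in the lengthened layout.

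Suppose two wagons are in opposite orders in $p'$ and $q'$. Deleting all other wagons from a path between $p'$ and $q'$ shows that these two, on their own, can be exchanged in Siding~1. This takes $O(1)$ steps, as two wagons have only $(s+1)(s+2)$ positions. The same steps work when the other wagons lie at the bottoms of the two long tracks. So we can bubble sort. Each of the $w$ passes takes the wagons one at a time to the other long track, exchanging wrongly ordered neighbours on the way, and then brings them back. This uses $O(w^2)$ steps.

\emph{A pocket.} From now on, assume that at least three tracks are long. We introduce the \emph{pocket puzzle}. Its tracks have lengths $m_i+3\tau$, and it has a \emph{pocket}, which can hold an unordered set of wagons of total length at most $8(s+1)\tau$. An \emph{operation} is a step, or the transfer of one wagon between the pocket and the top of any track.

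We claim that each operation can be imitated by $O(w)$ steps in the lengthened layout. Keep the real short tracks empty. Keep their supposed contents, together with the contents of the pocket, in a \emph{pile} on top of one long track. The pile has length at most $12(s+1)\tau$, so every long track always has room for it. A wagon of the pile can be taken between any two long tracks in at most two steps, since the headshunt is either long or empty. So the pile can be moved in $O(w)$ steps.

For a step between two long tracks, move the pile to a third long track first. To add the top wagon of a long track to the pile, move the pile on to it. To put a chosen wagon of the pile on a long track, move the pile to a second long track, and use a third to hold the part of the pile above that wagon for a moment. The remaining operations need no steps. This proves the claim. Forming the pile at the start, and dispersing it at the end, also takes $O(w)$ steps. So it suffices to join $p$ to $q$ by $O(w)$ operations.

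\emph{Boxes.} Let $N=\lceil T/\tau\rceil+s+1$, so $N=O(1)$, and let $\eta=\tau/N$. Call a wagon \emph{small} if its length is at most $\eta$, and \emph{large} otherwise. There are at most $N^2$ large wagons. Let $T_0$ be the total length of the small wagons, and let $N_0=\lfloor T_0/\tau\rfloor+s+1\leq N$.

The \emph{box puzzle} has the tracks of the pocket puzzle, the large wagons, and $N_0$ identical \emph{boxes} of length $\tau+2\eta\leq2\tau$. Large wagons move by steps. Boxes move between the tops of the tracks and a pocket that holds at most $2s+3$ boxes. This puzzle has $O(1)$ positions.

A position $z$ of the original puzzle gives a position $\hat z$ of the box puzzle. In each track, group the small wagons by the value of $\lfloor d/\tau\rfloor$, where $d$ is the total length of the small wagons beneath the wagon in question. Each group has length less than $\tau+\eta$. Replace the lowest wagon of each group by a box and delete the rest of the group. We call the group the \emph{contents} of the box. Put the unused boxes, with no contents, in the pocket.

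A track whose small wagons have total length $d$ receives between $d/\tau-1$ and $d/\tau+1$ boxes. So there are enough boxes, at most $2s+2$ are left for the pocket, and the load on each track grows by at most $\tau+2N\eta=3\tau$. Thus $\hat z$ is a position.

A step by a large wagon gives the same step in the box puzzle. A step by a small wagon removes at most one box from the top of one track, and adds at most one to the top of another. So our path gives a thorough path from $\hat p$ to $\hat q$. As there are $O(1)$ positions, there is a thorough path $\pi$ from $\hat p$ to $\hat q$ of length $O(1)$. The \emph{tour} is the path from $\hat q$ that follows $\pi$ backwards and then forwards. It returns every box to its place, and every box is in the pocket at some time during it.

\emph{Gathering the contents.} Starting from $p$, follow $\pi$ in the pocket puzzle, moving the contents of a box whenever the box moves. There is one complication. The contents of a box that has not yet moved may be interrupted by large wagons. If such a large wagon is to move while some of these small wagons lie on top of it, put them in the pocket, and keep them there until their box moves. They belong to the highest unmoved box in that track. So the pocket never holds more than the contents of $(2s+3)+(s+1)$ boxes, which it can do. No track carries more than it does in the box puzzle.

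After $O(w)$ operations we reach a \emph{filling} of $\hat q$. By this we mean that the large wagons stand as in $\hat q$, and each box is replaced by a run of small wagons of total length at most $\tau+2\eta$. In the same way, starting from $q$ and following the tour, we reach a second filling of $\hat q$. Number the boxes, and let $A_1,\ldots,A_{N_0}$ be their contents in this second filling, so $\ell(A_k)\leq\tau+\eta$. It remains to turn the first filling into the second.

\emph{Correcting the contents.} Suppose the boxes before Box~$k$ have the correct contents. Make a tour. As each box passes through the pocket, take out any wagons of $A_k$, and take everything out of Box~$k$. Keep these wagons loose in the pocket, where they need the space of at most two boxes.

Assign $A_k$ to Box~$k$. Assign each other loose wagon in turn to a later box whose contents, counting earlier assignments, have length at most $\tau+\eta$. Such a box exists, because the wagons outside $A_1\cup\cdots\cup A_k$ have total length at most $(N_0-k)(\tau+\eta)$. No box is given more than $\tau+2\eta$. Make a second tour to deliver the loose wagons.

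After $2N_0$ tours every box has the correct contents, and on the last tour we lay them down in the correct order. Each tour takes $O(w)$ operations, so we have the bound we need.

\emph{The algorithm.} The original path was used only to say how many wagons stay fixed in each track, and to guarantee that certain searches of bounded size succeed. So we try all of the at most $(w+1)^{s+1}$ choices for these numbers, carry out the construction for each, and check the result. If no choice succeeds, then $p$ and $q$ are not connected in the original layout.
\end{proof}

For $s=3$ and $\epsilon<1$, the exponent $2$ cannot be lowered. The quadratic lower bound in~\cite{Blackburn} uses only the fact that the headshunt and the third siding each hold a single wagon, and lengthening preserves this.

Several questions remain. We do not know whether \textsc{Inglenook} is PSPACE-complete for two sidings. Nor do we know the least $s$ for which Theorem~\ref{thm:strong} holds; our proof gives a large value. Finally, our hardness results concern a given start and finish. For a fixed number of sidings and wagons of different lengths, how hard is it to decide whether \emph{all} positions are connected, and do polynomially many moves suffice when they are?

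\end{document}
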